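\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\lopt}{\hat{\lambda}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\lav}{\ell_{\mathrm{av}}}
\newcommand{\lexp}{\ell_{\mathrm{exp}}}

\title{Multiplicative Restart Strategies Are Optimal When Runs Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies restarts of an algorithm whose parameter $\lambda$ has to reach an unknown threshold and whose cost is proportional to $\lambda$. If every run at or above the threshold succeeds, doubling $\lambda$ is known to be optimal, with a worst-case relative loss of $3$. Here such a run succeeds only with probability $p$, so that it may be useful to repeat or to decrease $\lambda$. It is shown that nothing is gained asymptotically by doing so: for every strategy there is a multiplicative one that is at least as good, simultaneously in the worst case and on average. The optimal deterministic worst-case relative loss is exactly $3$ for every $p\in(0,1]$, and it is attained by the factor $2/(2-p)$. The optimal randomized loss and the complete trade-off between worst case and average are determined as well. The optimality of multiplicative strategies is proved for every positive moment of the total cost and for any number of candidate algorithms, of which only one is suitable. The main tool is a sharp integral inequality for integer-valued functions.
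\end{abstract}

\section{Introduction}

A stochastic optimizer that ends in a local optimum is usually started again, often with more resources. For Evolution Strategies, a standard rule is to double the population size \cite{AH05}. Slower growth wastes effort on many runs that are too small, while faster growth leads to runs that are much larger than needed.

In \cite{SB25}, Sch\"onenberger and Beyer analyzed this choice in a model where a run with parameter $\lambda$ costs $\lambda$ and succeeds exactly if $\lambda\ge\lopt$, with $\lopt$ unknown. Their main theorem concerns the multiplicative strategies $\lambda_k=\lceil\lambda_0\rho^k\rceil$. It states that the asymptotic upper bound $\rho+1/(\rho-1)$ of the relative loss is minimal at $\rho=2$, where it equals $3$. The average relative loss and further strategy types were named as open topics.

The same model is known as \emph{online bidding}, where the competitive ratio is one plus the relative loss. In \cite{CKNY08} it is shown that the best ratio over all strategies is $4$, and that it is $e$ if randomization is allowed. Recently, the trade-off between these two values was found in \cite[Theorem~1]{BBST26}. For $2\le\rho\le e$, the best expected ratio of a randomized strategy whose realizations all have ratio at most $\rho^2/(\rho-1)$ is $\rho/\ln\rho$. More general tail constraints are studied in \cite{KKLL26}.

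These results assume that a sufficiently large run is certain to succeed. For a stochastic optimizer it is natural to assume only a success probability $p$. Then doubling has infinite expected cost as soon as $p\le 1/2$. In the setting of Las Vegas algorithms \cite{LSZ93}, Scaman \cite[Theorem~2]{S23} showed that the factor $\rho=2/(2-p)$ gives an expected cost of at most $4\lopt/p$. This is four times the cost for known $\lopt$. No matching lower bound for $p<1$ seems to be known.

The difficulty is that the reduction to increasing sequences, on which the lower bounds for $p=1$ rest, is no longer available. A small run after a failed large one is not redundant. Sorting the runs does not help either: if $\lambda<\lopt\le\lambda'$, the order $(\lambda',\lambda)$ costs $\lambda'+(1-p)\lambda$ in expectation, and the sorted order costs more. For the related problem of searching a half-line with detection probability $p$, monotone strategies are in fact not optimal \cite{BGMP20}.

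This paper solves the restart problem for every $p$ and over all strategies. The main result, Theorem~\ref{th:main}, states that the multiplicative strategies form the exact Pareto frontier between worst-case and average relative loss. In particular, the constant $3$ of \cite{SB25} is optimal for every $p$, so Scaman's bound is sharp in this model. The theorem also covers $m$ candidate algorithms and the $s$th moment of the cost, for all $m\ge1$ and $s>0$. The asymptotic optimal values of \cite{SB25,CKNY08} and the bidding frontier of \cite{BBST26} are the case $p=m=s=1$.

The strategies themselves are classical. Cyclic geometric sequences with a random offset appear in ray search \cite{KRT96}, and logarithmic weights on the threshold are a standard device for lower bounds, used for example in \cite{BBST26}. The contribution here is the lower bound for arbitrary sequences.

Section~\ref{sec:RS} describes the model. Section~\ref{sec:loss} evaluates the loss of the multiplicative strategies and bounds the jumps of the loss of any strategy from below. Section~\ref{sec:rloss} derives the optimality results, and Section~\ref{sec:end} lists open questions.

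\section{Restart Strategies}\label{sec:RS}

Let $p\in(0,1]$ be known and put $q=1-p$. There are $m\ge1$ algorithms $\mathbf{A}_0,\dots,\mathbf{A}_{m-1}$ with a parameter $\lambda\in\mathbb{N}=\{1,2,\dots\}$. An \emph{instance} is an unknown pair $(j,\lopt)$ with $0\le j<m$ and $\lopt\in\mathbb{N}$. A run $\mathbf{A}_i(\lambda)$ costs $\lambda$. It is called \emph{useful} if $i=j$ and $\lambda\ge\lopt$. Runs are independent, and
\begin{align}\label{eq:model}
\Pr[\mathbf{A}_i(\lambda)\text{ succeeds}]=
\begin{cases}p&\text{if the run is useful},\\0&\text{otherwise}.\end{cases}
\end{align}
Raising any success probability can only shorten the search. Hence (\ref{eq:model}) is the worst case among all situations in which useful runs succeed with probability at least $p$.

A \emph{restart strategy} (RS) is an arbitrary infinite sequence
\begin{align}
\R=\big((j_0,\lambda_0),(j_1,\lambda_1),\dots\big).
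\end{align}
The runs $\mathbf{A}_{j_k}(\lambda_k)$ are executed in this order until one of them succeeds. The $\lambda_k$ need not increase, and the algorithms may be used in any order. A run reports only success or failure, so adaptive rules are included. A \emph{randomized} RS is a probability distribution on such sequences.

The \emph{multiplicative} strategy $\R^\times$ with restart parameter $\rho>1$ and real start value $x\ge1$ is
\begin{align}
j_k=k\bmod m,\qquad \lambda_k=\lceil x\rho^k\rceil .
\end{align}
In the \emph{randomized} $\R^\times$-RS, $x=\rho^\xi$ with $\xi$ uniform on $[0,m)$.

\section{The Loss Function}\label{sec:loss}

Let $T_k=\lambda_0+\dots+\lambda_k$. The total cost $\tau$ equals $T_k$ if run $k$ is the first successful one, and it is infinite if there is none. Fix $s>0$ and let $C_j(u)=\E[\tau^s]$ for the instance with algorithm $j$ and threshold $\lopt=u$. The main case is $s=1$. Larger values of $s$ penalize long searches more heavily.

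For a set $I$ of run indices let
\begin{align}
N_I(t)=\#\{k\in I: T_k^s\le t\},
\end{align}
and let $I_j(u)=\{k: j_k=j,\ \lambda_k\ge u\}$ be the set of useful runs. The event $\tau^s>t$ means that all useful runs with $T_k^s\le t$ fail. With the convention $0^0=1$, this gives
\begin{align}\label{eq:C}
C_j(u)=\int_0^\infty q^{N_{I_j(u)}(t)}\dt .
\end{align}
In particular, $C_j(u)$ is nondecreasing in $u$.

The $i$th useful run cannot be completed at a total cost below $iu$. For a known instance it is therefore optimal to repeat $\mathbf{A}_j(u)$. This yields $\E[\tau^s]=\mu u^s$, where $\mu=\sum_{i\ge1}pq^{i-1}i^s$. For $s=1$ one has $\mu=1/p$. The \emph{loss function} is
\begin{align}
\mathcal{L}_j(u)=C_j(u)-\mu u^s\ge0 .
\end{align}
For $p=m=s=1$ it is the loss function of \cite{SB25}.

A parameter $\rho>1$ is called \emph{admissible} if $q\rho^{ms}<1$. For admissible $\rho$ the abbreviations
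\begin{align}\label{eq:abbr}
h=ms\ln\rho,\qquad \theta=qe^h,\qquad \delta=1-\theta,\qquad w=\frac{e^h-1}{\delta},\qquad b=1-\frac1\rho
\end{align}
are used throughout. The results are expressed by the two functions
\begin{align}\label{eq:WM}
W(\rho)=\frac{p\,e^h}{\mu\,\delta\, b^s}=\frac{p\,\rho^{(m+1)s}}{\mu\,(1-q\rho^{ms})(\rho-1)^s},\qquad
M(\rho)=W(\rho)\,\frac{1-e^{-h}}{h}.
\end{align}

\subsection{The Loss Function for the $\R^\times$-RS}

The first theorem describes the saw tooth shape of the loss. The fractional part is denoted by $\{\cdot\}$.

\begin{theorem}\label{th:mult}
Let $\rho$ be admissible and let $\varphi_j(u)=\big(\ln(u-1)-\ln x-j\ln\rho\big)/(m\ln\rho)$ for $u\ge2$. Then the $\R^\times$-RS satisfies
\begin{align}\label{eq:saw}
C_j(u)=(1+o(1))\,\mu u^s\,W(\rho)\,e^{-h\{\varphi_j(u)\}}\qquad(u\to\infty),
\end{align}
uniformly for bounded $x$. If $\rho>1$ is not admissible, then $C_j(u)=\infty$.
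\end{theorem}

\begin{proof}
Rounding changes $T_l$ by at most $l+1$. Hence $T_l=(1+o(1))\,x\rho^l/b$ as $l\to\infty$, uniformly in $x\ge1$. If $k$ is the first useful run, then
\begin{align*}
C_j(u)=\sum_{i\ge0}pq^i\,T_{k+im}^s .
\end{align*}
This series diverges if $q\rho^{ms}\ge1$. Otherwise it equals $(1+o(1))\,p\,(x\rho^k)^s/(\delta b^s)$ as $k\to\infty$. The condition $\lambda_k\ge u$ is equivalent to $x\rho^k>u-1$. For large $u$ it follows that $k=j+m(\lfloor\varphi_j(u)\rfloor+1)$. Thus $(x\rho^k)^s=(u-1)^se^{h(1-\{\varphi_j(u)\})}$, which gives (\ref{eq:saw}).
\end{proof}

\subsection{The Loss Function for an Arbitrary RS}\label{sec:arb}

For a general RS, each run causes a jump of the loss at its own value of $\lambda$. The aim is to show that these jumps cannot all be small. Let $\eta(t)=(e^t-1)/t$, which exceeds $1$ for $t>0$. For admissible $\rho$ define $\sigma>0$ and $\gamma$ by
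\begin{align}\label{eq:sg}
\frac1\sigma=\frac h\delta+\frac1{\eta(h)},\qquad \gamma=\frac1\sigma-\frac{s}{\eta(\ln\rho)} .
\end{align}
Two inequalities are needed. The first one is
\begin{align}\label{eq:log}
t\left(\frac{a}{1-e^{-t}}\right)^{\eta(t)}\le-\ln(1-a)\qquad\text{for } t>0,\ 0\le a<1 .
\end{align}
Indeed, $-\ln(1-a)=\sum_{i\ge1}a^i/i$ is a log-convex function of $\ln a$. At $a=1-e^{-t}$ its logarithm has value $\ln t$ and slope $\eta(t)$, and (\ref{eq:log}) says that this logarithm lies above its tangent.

The second inequality is the central step. It uses that the number of completed runs is an integer. Here $q^\infty=\theta^\infty=0$.

\begin{theorem}\label{th:int}
Let $\rho$ be admissible, let $T>0$, and let $N:[T,\infty)\to\{0,1,2,\dots,\infty\}$ be measurable. Then
\begin{align}\label{eq:int}
\delta\int_T^\infty\theta^{N(t)}\,\frac{\mathrm{d}t}{t}\le h\left(\frac1{wT}\int_T^\infty q^{N(t)}\dt\right)^{\sigma}.
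\end{align}
\end{theorem}

\begin{proof}
By scaling assume $T=1$. Denote the left side by $J(N)$ and put $v(N)=w^{-1}\int_1^\infty q^{N(t)}\dt$. It may be assumed that $v=v(N)$ is finite. Let $\alpha=1/(1+w)\in(0,1)$. From $1+w=pe^h/\delta$ and $1/\sigma=h(1+w)/(\delta w)$ it follows that
\begin{align}\label{eq:id}
\alpha+(1-\alpha)q=e^{-h},\qquad h\sigma=\delta(1-\alpha),\qquad \sigma=\alpha\,\eta(h)>\alpha .
\end{align}

\emph{Step 1: the extremal functions.} For $c>0$ let $N_c(t)=\max\{0,\lfloor\ln(t/c)/h\rfloor\}$. Put $\beta=\delta^2/(pce^h)$ and $\psi_t(i)=\delta\theta^i/t-\beta q^i$. Then
\begin{align*}
\psi_t(i+1)-\psi_t(i)=\beta pq^i\left(1-\frac{ce^{(i+1)h}}{t}\right).
\end{align*}
This is nonnegative for $i<N_c(t)$ and nonpositive for $i\ge N_c(t)$. Moreover, $\psi_t(\infty)=\lim_{i\to\infty}\psi_t(i)$. Hence $\psi_t(N(t))\le\psi_t(N_c(t))$ for all $t$, and integration shows that
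\begin{align}\label{eq:lag}
v(N_c)=v(N)\quad\Longrightarrow\quad J(N)\le J(N_c).
\end{align}
For $c\ge e^{-h}$ the function $N_c$ vanishes on the open interval between $1$ and $c$. Summing over the intervals $[ce^{ih},ce^{(i+1)h})$ gives
\begin{align*}
w\,v(N_c)=c-1+cw,\qquad J(N_c)=\delta\ln c+h .
\end{align*}
If $v\ge q$, then $c=\alpha+(1-\alpha)v$ satisfies $c\ge e^{-h}$ by (\ref{eq:id}), and $v(N_c)=v$. Therefore
\begin{align}\label{eq:G1}
J(N)\le\Gamma(v):=h+\delta\ln\big(\alpha+(1-\alpha)v\big)\qquad\text{if } v\ge q .
\end{align}
If $0<v<q$, write $v=q^iv'$ with an integer $i\ge1$ and $q\le v'<1$. Let $c'=\alpha+(1-\alpha)v'$ and $c=c'e^{-ih}$. Because $c'<1$, one has $N_c=N_{c'}+i$ on $[1,\infty)$. Thus $v(N_c)=v$, and (\ref{eq:lag}) yields
\begin{align}\label{eq:G2}
J(N)\le\theta^i\,\Gamma(v').
\end{align}
If $v=0<q$, then $N=\infty$ almost everywhere and (\ref{eq:int}) is trivial.

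\emph{Step 2: $\theta\le q^\sigma$.} This is clear for $q=0$. For $q>0$ let $h'=-\ln\theta>0$, so that $-\ln q=h+h'$. Since $\coth t\ge1/t$ for $t>0$,
\begin{align*}
\frac1{h\sigma}=\frac1{1-e^{-h'}}+\frac1{e^h-1}=\frac12\coth\frac{h'}2+\frac12\coth\frac h2\ge\frac1{h'}+\frac1h .
\end{align*}
This is equivalent to $\sigma(h+h')\le h'$, which is the claim.

\emph{Step 3: $\Gamma(v)\le hv^\sigma$ for $v\ge q$.} The function $d(v)=hv^\sigma-\Gamma(v)$ is continuous on $[0,\infty)$. By (\ref{eq:id}) and Step~2, $d(1)=0$ and $d(q)=h(q^\sigma-\theta)\ge0$. For $v>0$,
\begin{align*}
d'(v)=\frac{h\sigma}{\alpha+(1-\alpha)v}\Big[\alpha v^{\sigma-1}+(1-\alpha)v^\sigma-1\Big].
\end{align*}
The bracket is a convex function of $\ln v$. It vanishes at $\ln v=0$ with slope $\sigma-\alpha>0$. Hence it is positive for $v>1$, and on $(0,1)$ it changes sign at most once, from positive to negative. So $d\ge0$ on $[1,\infty)$, and $d\ge\min\{d(q),d(1)\}=0$ on $[q,1]$.

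For $v\ge q$ the theorem now follows from (\ref{eq:G1}). For $0<v<q$, (\ref{eq:G2}) gives $J(N)\le q^{i\sigma}h(v')^\sigma=hv^\sigma$.
\end{proof}

Equality holds in (\ref{eq:int}) for $N(t)=\lfloor\ln(t/T)/h\rfloor$. Asymptotically, this is how the useful runs of the $\R^\times$-RS accumulate.

Now fix an RS for which all $C_j(u)$ are finite, and an integer $n>\lambda_0$. Let
\begin{align*}
K=\{k:T_k<n\},\qquad K_j=\{k\in K:j_k=j\},\qquad \Lambda=ms\ln n .
\end{align*}
The set $K$ is finite, and $\lambda_k<n$ for $k\in K$. For $I\subseteq K$ define the truncated cost
\begin{align*}
D(I)=\int_0^{n^s}q^{N_I(t)}\dt .
\end{align*}
It does not increase when $I$ grows, and $1\le D(I)\le D(\emptyset)=n^s$. Runs outside $K$ are not counted for $t<n^s$, so (\ref{eq:C}) gives $D(I_j(u)\cap K)\le C_j(u)$.

Order each $K_j$ by the value of $\lambda_k$, with ties broken by $k$. For $k\in K_j$ let $P_k$ be the set of elements of $K_j$ that are larger than $k$ in this order, whether they are executed before or after run $k$. Put
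\begin{align}\label{eq:V}
V_k=\int_{T_k^s}^{n^s}q^{N_{P_k}(t)}\dt,\qquad\text{so that}\qquad D(P_k)-D(P_k\cup\{k\})=pV_k .
\end{align}
If $K_j$ is traversed in decreasing order, the steps $P_k\to P_k\cup\{k\}$ form a chain from $\emptyset$ to $K_j$ that passes through every set $I_j(u)\cap K$. Consequently,
\begin{align}\label{eq:chain}
\sum_{k\in K_j,\ \lambda_k<u}pV_k\le\min\{C_j(u),n^s\},\qquad D(P_k)\le C_{j_k}(\lambda_k+1).
\end{align}
The \emph{relative jumps} and their normalized power sums are
\begin{align}
z_k=\frac{pV_k}{\mu\lambda_k^s},\qquad S_r(n)=\frac1\Lambda\sum_{k\in K}z_k^{\,r}\quad(r>0).
\end{align}
In the following, $O(1)$ denotes a quantity that is bounded as $n\to\infty$.

\begin{theorem}\label{th:low}
Let $\rho$ be admissible with $\gamma>0$. Let $r=1/\gamma$ and $z=W(\rho)(1-e^{-h})$. Then every RS for which all $C_j(u)$ are finite satisfies
\begin{align}
\liminf_{n\to\infty}S_r(n)\ge z^r/h .
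\end{align}
\end{theorem}

\begin{proof}
For $I\subseteq K$ consider the potential
\begin{align*}
G(I)=\int_1^{n^s}\theta^{N_I(t)}\,\frac{\mathrm{d}t}{t},
\end{align*}
for which $G(\emptyset)=s\ln n$. Theorem~\ref{th:int} is applied twice, each time with $N(t)=\infty$ for $t\ge n^s$. With $T=1$ it gives $\delta\,G(K_j)\le h\,(C_j(1)/w)^\sigma=O(1)$. With $T=T_k^s$ it gives
\begin{align*}
G(P_k)-G(P_k\cup\{k\})=\delta\int_{T_k^s}^{n^s}\theta^{N_{P_k}(t)}\,\frac{\mathrm{d}t}{t}\le h\left(\frac{V_k}{wT_k^s}\right)^\sigma .
\end{align*}
Let $b_k=\lambda_k/T_k$. Since $z=pw/(\mu b^s)$, one has $V_k/(wT_k^s)=(z_k/z)(b_k/b)^s$. By (\ref{eq:sg}), the positive numbers $\sigma/r$ and $s\sigma/\eta(\ln\rho)$ add up to $1$. Summation over the $m$ chains and H\"older's inequality therefore yield
\begin{align}\label{eq:hold}
\Lambda-O(1)&\le\sum_{k\in K}h\Big(\frac{z_k}z\Big)^\sigma\Big(\frac{b_k}b\Big)^{s\sigma}\nonumber\\
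&\le\left(\sum_{k\in K}h\Big(\frac{z_k}z\Big)^r\right)^{\sigma/r}\left(\sum_{k\in K}h\Big(\frac{b_k}b\Big)^{\eta(\ln\rho)}\right)^{1-\sigma/r}.
\end{align}
For $k\ge1$ one has $1-b_k=T_{k-1}/T_k>0$. Hence (\ref{eq:log}) with $t=\ln\rho$ shows that
\begin{align*}
h\,(b_k/b)^{\eta(\ln\rho)}\le ms\ln(T_k/T_{k-1}).
\end{align*}
These bounds telescope, and the term $k=0$ is a constant. So the last sum in (\ref{eq:hold}) is at most $\Lambda+O(1)$. Division by $\Lambda$ gives $1-o(1)\le\big(hS_r(n)/z^r\big)^{\sigma/r}$.
\end{proof}

\section{The Relative Loss Function}\label{sec:rloss}

The relative loss is $\ell_j(u)=\mathcal{L}_j(u)/(\mu u^s)$. The asymptotic \emph{worst-case} and \emph{average} relative loss of an RS are
\begin{align}
\lmax=\limsup_{u\to\infty}\,\max_j\ell_j(u),\qquad
\lav=\liminf_{n\to\infty}\frac1{m\ln n}\sum_{j=0}^{m-1}\sum_{u=1}^n\frac{\ell_j(u)}u .
\end{align}
The weights $1/u$ give each order of magnitude of the threshold the same importance. For a randomized RS, the \emph{expected} relative loss is
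\begin{align}
\lexp=\limsup_{u\to\infty}\,\max_j\E[\ell_j(u)],
\end{align}
where the expectation is taken over the choice of the sequence. If some $C_j(u)$ is infinite, then $\lmax=\lav=\infty$. Otherwise finitely many thresholds do not affect the average, so $\lav\le\lmax$ holds in all cases.

\subsection{Relative Loss and Optimal $\rho$ of the $\R^\times$-RS}

\begin{theorem}\label{th:val}
For admissible $\rho$ and every start value, the $\R^\times$-RS has $\lmax=W(\rho)-1$ and $\lav=M(\rho)-1$. The randomized $\R^\times$-RS has $\lexp=M(\rho)-1$.
\end{theorem}

\begin{proof}
By (\ref{eq:saw}), $1+\ell_j(u)=W(\rho)e^{-h\{\varphi_j(u)\}}+o(1)$. The sequence $\varphi_j(u)$ tends to infinity with increments $(1+o(1))/(um\ln\rho)$. Hence $\liminf_u\{\varphi_j(u)\}=0$, which gives $\lmax$. Comparison with Riemann sums on each period shows that
\begin{align*}
\frac1{\ln n}\sum_{u=2}^n\frac{e^{-h\{\varphi_j(u)\}}}{u}\longrightarrow\int_0^1e^{-ht}\dt=\frac{1-e^{-h}}h ,
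\end{align*}
which gives $\lav$. For the randomized strategy, $\{\varphi_j(u)\}$ is uniform on $[0,1)$ for all $j$ and $u\ge2$. Since (\ref{eq:saw}) is uniform in $x\in[1,\rho^m]$, the same integral gives $\lexp$.
\end{proof}

\begin{theorem}\label{th:shape}
The functions $W$ and $M$ have unique admissible minimizers $\rho_W<\rho_M$. The first one is the solution $\rho>1$ of
\begin{align}\label{eq:rhoW}
m(\rho-1)+q\rho^{ms}=1 .
\end{align}
On $[\rho_W,\rho_M]$, $W$ is strictly increasing, $M$ is strictly decreasing, and $1/\eta(h)\le\gamma\le1$. Equality holds on the left exactly at $\rho_W$ and on the right exactly at $\rho_M$.
\end{theorem}

\begin{proof}
Regard $W$ and $M$ as functions of $h\in(0,\ln(1/q))$, where the right endpoint is $\infty$ if $q=0$. By (\ref{eq:WM}) and (\ref{eq:sg}),
\begin{align}
(\ln W)'&=\frac1\delta-\frac1{m(\rho-1)}=\frac1h\Big(\gamma-\frac1{\eta(h)}\Big),\label{eq:dW}\\
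(\ln M)'&=(\ln W)'+\frac1{e^h-1}-\frac1h=\frac{\gamma-1}h .\label{eq:dM}
\end{align}
The derivative (\ref{eq:dW}) is strictly increasing in $h$. So is (\ref{eq:dM}), because $\ln(M/W)=\ln\int_0^1e^{-ht}\dt$ is convex. Both derivatives tend to $-\infty$ as $h\to0$. At the right endpoint both tend to $+\infty$ if $q>0$, and to $1$ if $q=0$. Thus each has exactly one zero, and $(\ln M)'<(\ln W)'$ implies $\rho_W<\rho_M$. The remaining claims are read off from the signs of (\ref{eq:dW}) and (\ref{eq:dM}).
\end{proof}

For the average used here, $\rho_M>\rho_W$ confirms the remark in \cite{SB25} that the average case calls for a larger restart parameter.

\subsection{Relative Loss of an Arbitrary RS}

Theorem~\ref{th:low} forces large jumps. The next theorem shows that a small relative loss allows only small jumps.

\begin{theorem}\label{th:up}
Every RS for which all $C_j(u)$ are finite satisfies
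\begin{align}\label{eq:S1}
\liminf_{n\to\infty}S_1(n)\le1+\lav .
\end{align}
If $\lmax<\infty$, then for every $h>0$ it also satisfies
\begin{align}\label{eq:SE}
\limsup_{n\to\infty}S_{\eta(h)}(n)\le\frac1h\Big((1+\lmax)(1-e^{-h})\Big)^{\eta(h)} .
\end{align}
\end{theorem}

\begin{proof}
Write $\lambda_k^{-s}=n^{-s}+\sum_{u=\lambda_k+1}^n\big((u-1)^{-s}-u^{-s}\big)$. Exchanging the sums and using (\ref{eq:chain}) gives
\begin{align*}
\sum_{k\in K_j}z_k&\le\frac1\mu+\frac1\mu\sum_{u=2}^nC_j(u)\big((u-1)^{-s}-u^{-s}\big)\\
&=\frac1\mu+\sum_{u=2}^n\big(1+\ell_j(u)\big)\big((1-1/u)^{-s}-1\big).
\end{align*}
For any $\varepsilon>0$, the last factor is at most $(1+\varepsilon)s/u$ for all but finitely many $u$. The exceptional terms contribute $O(1)$. Summing over $j$ and dividing by $\Lambda$ yields $\liminf S_1(n)\le(1+\varepsilon)(1+\lav)$. This proves (\ref{eq:S1}).

Now let $B>1+\lmax$. There is a $U$ such that $C_j(u+1)\le B\mu u^s$ for all $j$ and all $u\ge U$. Put $a_k=pV_k/D(P_k)$. By (\ref{eq:V}), $1-a_k=D(P_k\cup\{k\})/D(P_k)>0$, and therefore
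\begin{align*}
\sum_{k\in K}-\ln(1-a_k)=\sum_{j=0}^{m-1}\ln\frac{n^s}{D(K_j)}\le\Lambda .
\end{align*}
If $\lambda_k\ge U$, then (\ref{eq:chain}) gives $z_k\le Ba_k$. Using (\ref{eq:log}) with $t=h$, it follows that
\begin{align*}
\sum_{k\in K,\ \lambda_k\ge U}z_k^{\eta(h)}\le\frac\Lambda h\big(B(1-e^{-h})\big)^{\eta(h)} .
\end{align*}
By (\ref{eq:chain}), the $z_k$ with $\lambda_k<U$ add up to at most $\sum_jC_j(U)/\mu$. Since $\eta(h)>1$, their $\eta(h)$th powers add up to $O(1)$. Dividing by $\Lambda$, letting $n\to\infty$ and then $B\downarrow1+\lmax$ proves (\ref{eq:SE}).
\end{proof}

The main result follows by interpolating between these two bounds.

\begin{theorem}[Main theorem]\label{th:main}
Let $p\in(0,1]$, $m\ge1$ and $s>0$. Every RS satisfies the following.
\begin{enumerate}
\item[(a)] $\lmax\ge W(\rho_W)-1$.
\item[(b)] $\lav\ge M(\rho_M)-1$.
\item[(c)] If $\rho\in[\rho_W,\rho_M]$ and $\lmax\le W(\rho)-1$, then $\lav\ge M(\rho)-1$.
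\end{enumerate}
The bounds are attained by the $\R^\times$-RS with parameter $\rho_W$, $\rho_M$ and $\rho$, respectively. For every RS there is an $\R^\times$-RS with $\rho\in[\rho_W,\rho_M]$ for which neither $\lmax$ nor $\lav$ is larger.
\end{theorem}

\begin{proof}
It may be assumed that all $C_j(u)$ are finite. At $\rho=\rho_M$ one has $r=1/\gamma=1$ and $z/h=M(\rho_M)$. So (b) follows from Theorem~\ref{th:low} and (\ref{eq:S1}).

For (a) and (c) it may also be assumed that $\lmax<\infty$. Let $\rho\in[\rho_W,\rho_M]$. By Theorem~\ref{th:shape}, $r=(1-\kappa)+\kappa\,\eta(h)$ for some $\kappa\in[0,1]$, and $\kappa=1$ exactly if $\rho=\rho_W$. H\"older's inequality gives
\begin{align}\label{eq:interp}
S_r(n)\le S_1(n)^{1-\kappa}\,S_{\eta(h)}(n)^\kappa .
\end{align}
Since $z=hM(\rho)=W(\rho)(1-e^{-h})$, the lower bound of Theorem~\ref{th:low} factors as
\begin{align*}
\frac{z^r}h=M(\rho)^{1-\kappa}\left(\frac1h\Big(W(\rho)(1-e^{-h})\Big)^{\eta(h)}\right)^{\kappa}.
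\end{align*}
Let $n\to\infty$ in (\ref{eq:interp}) along a sequence on which $S_1(n)$ tends to its limit inferior. Theorems~\ref{th:low} and~\ref{th:up} then yield
\begin{align}\label{eq:front}
\left(\frac{1+\lav}{M(\rho)}\right)^{1-\kappa}\left(\frac{1+\lmax}{W(\rho)}\right)^{\kappa\,\eta(h)}\ge1 .
\end{align}
For $\rho=\rho_W$ this is (a). For $\rho>\rho_W$ one has $\kappa<1$, and (\ref{eq:front}) implies (c). If the hypothesis of (c) holds at $\rho_W$, it holds at every $\rho\in(\rho_W,\rho_M]$. Letting $\rho\downarrow\rho_W$ proves (c) in this case as well.

The bounds are attained by Theorem~\ref{th:val}. For the last statement, if $1+\lmax\ge W(\rho_M)$, take $\rho=\rho_M$ and use (b). Otherwise, by (a) and continuity, there is a $\rho\in[\rho_W,\rho_M)$ with $W(\rho)=1+\lmax$, and (c) applies.
\end{proof}

\subsection{Relative Loss of a Randomized RS}

\begin{corollary}\label{co:rand}
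Every randomized RS has $\lexp\ge M(\rho_M)-1$. If $\rho\in[\rho_W,\rho_M]$ and the chosen sequence almost surely has $\lmax\le W(\rho)-1$, then $\lexp\ge M(\rho)-1$. Both bounds are attained by the randomized $\R^\times$-RS, with parameter $\rho_M$ and $\rho$, respectively.
\end{corollary}

\begin{proof}
Assume $\lexp<\infty$. Since $C_j$ is nondecreasing, $\E[\ell_j(u)]$ is then finite for all $u$. Because $\ell_j\ge0$, Fatou's lemma gives
\begin{align*}
\lexp\ge\liminf_{n\to\infty}\frac1{m\ln n}\sum_{j=0}^{m-1}\sum_{u=1}^n\frac{\E[\ell_j(u)]}u\ge\E[\lav].
\end{align*}
Now apply (b) or (c) of Theorem~\ref{th:main} to the chosen sequence. Attainment follows from Theorem~\ref{th:val}.
\end{proof}

\subsection{Optimal $\rho$ for a Single Algorithm}

\begin{corollary}\label{co:one}
Let $m=s=1$ and $p\in(0,1]$. The minimum of $\lmax$ over all RS is $3$, and it is attained by the $\R^\times$-RS with $\rho_W=2/(2-p)$. Let $h\in(0,1]$ solve $(1-h)e^{-h}=1-p$. The minimum of $\lav$ over all RS and the minimum of $\lexp$ over all randomized RS both equal
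\begin{align}
\frac{p^2e^h}{h^2}-1,
\end{align}
and they are attained with $\rho_M=e^h$.
\end{corollary}

\begin{proof}
Here $W=p^2\rho^2/\big((1-q\rho)(\rho-1)\big)$, $M=p^2e^h/(\delta h)$ and $\gamma=h/\delta$. Equation (\ref{eq:rhoW}) gives $\rho_W=2/(1+q)$ and $W(\rho_W)=4$. The condition $\gamma=1$ for $\rho_M$ reads $\delta=h$, that is, $(1-h)e^{-h}=q$. The claims follow from Theorem~\ref{th:main} and Corollary~\ref{co:rand}.
\end{proof}

Rounded values are listed below. The last column shows the worst-case relative loss of doubling.
\begin{center}
\begin{tabular}{c|cc|cc|c}
$p$&$\rho_W$&optimal $\lmax$&$\rho_M$&optimal $\lav$ and $\lexp$&$\lmax$ for $\rho=2$\\\hline
$1$&$2$&$3$&$2.72$&$1.72$&$3$\\
$0.9$&$1.82$&$3$&$2.18$&$1.90$&$3.05$\\
$0.5$&$1.33$&$3$&$1.37$&$2.45$&$\infty$
\end{tabular}
\end{center}
For the second moment ($m=1$, $s=2$), equation (\ref{eq:rhoW}) gives $\rho_W=4/(1+\sqrt{9-8p})$.

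\section{Conclusion and Outlook}\label{sec:end}

The restart problem with an unknown threshold was solved asymptotically for runs that succeed with any known probability $p$. Repeating a parameter value, returning to smaller values, or using the candidate algorithms in an irregular order does not improve on the multiplicative strategies. This holds for the worst case, for the average, for randomized strategies, and for every point of the trade-off between these criteria. For the expected cost of a single algorithm, the optimal worst-case relative loss is $3$ for every $p$, whereas the optimal factor is $2$ only for $p=1$.

Two assumptions remain. First, the cost of a run is proportional to $\lambda$. A cost that varies randomly from run to run is not covered. Second, the lower bounds use the step-shaped success probability (\ref{eq:model}), which is the worst case if only $p$ is known. If the success probability is known to rise along a given smooth curve in $\lambda/\lopt$, a smaller loss may be possible. Whether multiplicative strategies remain optimal for such curves is left open.

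\end{document}
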